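# A Short Martingale Proof for the Ruin Problem with Ratcheted Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent with an exponential lifetime invests in a Black–Scholes market and consumes at a rate that is a positive, non-decreasing $C^1$ function of maximum wealth. Bayraktar and Young gave an inequality under which the agent minimizes the probability of ruin by never letting wealth exceed its current maximum. We give a short proof, based on a reflected Brownian motion and a tangent line. We assume the inequality at every level from the current maximum up to the first level at which interest covers consumption. An example shows that it is not enough to assume it at the current maximum alone.

**Journal of Economic Literature Classification:** G11, C61.

## 1. Introduction

A household or an endowment that has raised its spending is reluctant to lower it again. Dybvig (1995) solves a utility maximization problem under this constraint, for an investor rich enough to avoid ruin. Bayraktar and Young (2008), hereafter BY, consider a poorer agent who consumes at the rate $c(m)$ when maximum wealth is $m$, and who wants to avoid ruin before death.

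Let $r$ be the interest rate and $\lambda$ the hazard rate. If $c(m)\le rm$, the solution of Young (2004) for constant consumption remains optimal; this is BY's Theorem 3.1. Their main result, Theorem 4.2, concerns the case $c(m)>rm$. It says that the agent should keep wealth at or below $m$, provided that
$$c(m)-m\,c'(m)\le \lambda/y_0(m). \tag{1.1}$$
Here $-y_0(m)$ is the slope, at zero wealth, of the smallest probability of ruin among strategies that respect this cap.

The range of $m$ in (1.1) matters. BY's verification argument needs the inequality at the higher levels that a competing strategy can reach, and we prove the theorem in that form. Specifically, we assume (1.1) from the current maximum up to the first level $k$, if there is one, with $c(k)\le rk$. If (1.1) is read as a condition on the current maximum alone, the theorem is false (Example 4.2). We also show that the cap is not optimal, for positive wealth, at any level where (1.1) fails. We do not compute the minimum probability of ruin at those levels.

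BY's proof passes through a controller-stopper game, a free-boundary problem with four unknowns, a Legendre transform, and a verification theorem in two variables. It ends with the derivative of a free boundary with respect to $m$, their (4.19), whose long calculation is omitted. Angoshtari, Bayraktar, and Young (2016a) also use such a game for the probability of lifetime drawdown. The proof here needs none of these steps. We measure drawdown in units of the shortfall $c(m)-rm$, so that one convex function serves for every $m$ and every $c$. A tangent line to that function gives a submartingale under any strategy, and (1.1) enters through one application of the chain rule.

The devices we combine are known. Writing optimal wealth as a function of marginal value goes back to Karatzas et al. (1986). He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998) handle a wealth constraint by a monotone adjustment of the state price density. Our reflected process is of that kind, and it is essentially the logarithm of BY's controlled dual process. Discounting by a function of the running maximum is in the spirit of Kennedy (1976) and Azéma and Yor (1979). For related uses in drawdown problems of such a discount factor and of a reflected state variable, see Angoshtari, Bayraktar, and Young (2016b) and Sekine and Wunsch (2026), respectively.

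Section 2 sets up the model and proves a lemma from Itô's formula. Section 3 applies the lemma to the easier case $c(m)\le rm$. Sections 4.1 and 4.2 prove the main theorem, and do not depend on Section 3. Section 4.3 contains the converse and the counterexample.

## 2. Probability of Ruin

We describe the control problem in Section 2.1 and collect the stochastic calculus in Section 2.2.

### 2.1. The Market and the Objective

The riskless asset earns interest at rate $r>0$. The risky asset is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$ on a filtered probability space. The time of death $\tau_d$ is independent of the filtration and exponential with rate $\lambda>0$. Write
$$\theta=\frac{\mu-r}{\sigma},\qquad \delta=\frac{\theta^2}{2},\qquad \kappa=\frac{\lambda}{r},\qquad \tilde B_t=B_t+\theta t .$$

Let $c$ be a positive, non-decreasing $C^1$ function on $(0,\infty)$. If the agent holds the amount $\pi_t$ in the risky asset, then wealth and maximum wealth satisfy
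$$dW_t=\big(rW_t-c(M_t)\big)\,dt+\sigma\pi_t\,d\tilde B_t,\qquad M_t=\max\Big(m,\ \sup_{s\le t}W_s\Big), \tag{2.1}$$
with $W_0=w\in[0,m]$ and $m>0$. We call $\pi$ *admissible* if it is progressively measurable and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for each $t$. Since $c$ is positive and locally Lipschitz, (2.1) then has a unique continuous solution for all time. BY also require $\pi$ to be adapted to wealth. Every strategy that we construct has this property, so our results hold under either convention.

Let $\tau_b$ be the first time that $W$ equals $b$. The minimum probability of ruin is
$$\psi(w,m)=\inf_\pi \mathbf P(\tau_0<\tau_d)=\inf_\pi \mathbf E\big[e^{-\lambda\tau_0}\big]. \tag{2.2}$$

### 2.2. A Martingale Lemma

Let $A$ be a solution of
$$\delta A''+(\lambda-r+\delta)A'=rA . \tag{2.3}$$
The characteristic roots have product $-r/\delta$, so we may write them as $p>0$ and $-n<0$. Define
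$$G(z)=e^z\Big(A(z)-\frac{\delta}{r}A'(z)\Big).$$
From (2.3),
$$G'=\kappa e^zA',\qquad \delta G''+(\lambda-r-\delta)G'=\kappa e^z\big(\delta A''+(\lambda-r)A'\big)=\lambda G. \tag{2.4}$$

On an interval in whose interior $A'>0$, define $H$ by $H(A(z))=G(z)$. The first identity in (2.4) gives $H'(A(z))=\kappa e^z$. Thus $H$ is $C^1$, increasing, and convex, and it lies above its tangent lines:
$$G(z)+\kappa e^z\big(x-A(z)\big)\le H(x). \tag{2.5}$$

**Lemma 2.1.** *Let $Z_t=z+(\lambda-r-\delta)t-\theta B_t+L_t$, where $L$ is continuous, adapted, and non-decreasing, with $L_0=0$ and $A'(Z)\,dL=0$. Then:*

*(i) $dA(Z)=rA(Z)\,dt-\theta A'(Z)\,d\tilde B$.*

*(ii) $e^{-\lambda t}G(Z_t)$ is a local martingale.*

*(iii) Suppose that $dX=rX\,dt+u\,d\tilde B+d\ell$, where $u$ is admissible and $\ell$ is continuous, adapted, and non-decreasing. Put $U=G(Z)+\kappa e^Z(X-A(Z))$. Then, for a continuous local martingale $N$,*
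$$d\big(e^{-\lambda t}U\big)=dN+\kappa e^{Z-\lambda t}\big[(X-A(Z))\,dL+d\ell\big].$$

*Proof.* Parts (i) and (ii) follow from Itô's formula with (2.3) and (2.4), respectively. The $dL$ terms vanish because both contain the factor $A'(Z)$.

For (iii), put $\xi=e^{Z-\lambda t}$, $D=X-A(Z)$, and $v=u+\theta A'(Z)$. Then
$$d\xi=\xi(-r\,dt-\theta\,dB+dL),\qquad dD=(rD+\theta v)\,dt+v\,dB+d\ell .$$
The $dt$ terms cancel in the product rule, which leaves $d(\xi D)=\xi[(v-\theta D)\,dB+D\,dL+d\ell]$. Since $e^{-\lambda t}U=e^{-\lambda t}G(Z)+\kappa\xi D$, part (ii) completes the proof. $\square$

We will also use the following consequence of Fatou's lemma: a local submartingale that starts at a constant and is bounded above is a submartingale.

## 3. The Case $w<c(m)/r\le m$

In this section, take $A(z)=e^{pz}$ and $L=0$, and put $\gamma=1+1/p$. By (2.4), $H(x)=\kappa x^\gamma/\gamma$, and (2.5) holds for all real $z$ and all $x\ge0$. The following is BY's Theorem 3.1.

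**Theorem 3.1.** *If $0\le w<c(m)/r\le m$, then $\psi(w,m)=(1-rw/c(m))^\gamma$. The strategy $\pi_t=(\theta p/\sigma)\,(c(m)/r-W_t)$ is optimal, and it keeps wealth below $m$.*

*Proof.* Put $x=1-rw/c(m)$ and start $Z$ at $z=A^{-1}(x)$. The process $W=(1-A(Z))\,c(m)/r$ stays below $m$. By Lemma 2.1(i), it solves (2.1) for the stated strategy. Ruin occurs when $Z$ reaches $0$, so Lemma 2.1(ii) and optional stopping give $\mathbf E[e^{-\lambda\tau_0}]=G(z)/G(0)=x^\gamma$.

Now take any admissible strategy, and put $X=1-rW/c(m)$ and $\tau=\tau_0\wedge\tau_{c(m)/r}$. Up to time $\tau$ we have $M=m$, so Lemma 2.1(iii) applies with $\ell=0$, and $U\le H(X)\le H(1)$. Hence $e^{-\lambda t}U_t$, stopped at $\tau$, is a submartingale. Since $H(0)=0$,
$$H(x)=U_0\le H(1)\big(\mathbf E[e^{-\lambda\tau_0}]+e^{-\lambda t}\big).$$
Let $t\to\infty$. $\square$

## 4. The Case $m<c(m)/r$

In Section 4.1, we construct a strategy that caps wealth at $m$. In Section 4.2, we prove that it is optimal if (1.1) holds at the relevant levels. In Section 4.3, we examine that hypothesis.

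### 4.1. Capping Wealth at Its Maximum

From now on, take the solution of (2.3) with $A(0)=1$ and $A'(0)=0$, namely
$$A(z)=\frac{n e^{pz}+p e^{-nz}}{p+n}.$$
It has $A'>0$ on $(0,\infty)$ and maps $[0,\infty)$ onto $[1,\infty)$. Thus $H$ is defined on $[1,\infty)$, with $H(1)=1$ and $H'(1)=\kappa$. It depends on neither $m$ nor $c$. In Lemma 2.1, take $z\ge0$ and
$$L_t=\sup_{s\le t}\big(z+(\lambda-r-\delta)s-\theta B_s\big)^- .$$
This is Skorokhod's reflection: $Z\ge0$, and $L$ increases only when $Z=0$. In particular, $A'(Z)\,dL=0$.

Let $g(k)=c(k)-rk$ be the shortfall at level $k$. When $g(k)>0$, put $q(k)=c(k)/g(k)$ and, for $0\le w\le k$,
$$\Psi(w,k)=\frac{H\big((c(k)-rw)/g(k)\big)}{H(q(k))},\qquad y_0(k)=-\Psi_w(0,k)=\frac{r\,H'(q(k))}{g(k)\,H(q(k))}. \tag{4.1}$$
Remark 4.2 confirms that these are BY's $\Psi$ and $y_0$.

**Lemma 4.1.** *If $m<c(m)/r$, then the feedback strategy*
$$\pi^*(w)=\frac{\theta\,g(m)}{\sigma r}\,A'\Big(A^{-1}\Big(\frac{c(m)-rw}{g(m)}\Big)\Big) \tag{4.2}$$
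*generates a wealth process with $W\le m$. The process $e^{-\lambda t}\Psi(W_t,m)$, stopped at $\tau_0$, is a bounded martingale, and the probability of ruin is $\Psi(w,m)$.*

*Proof.* Start $Z$ at $z=A^{-1}((c(m)-rw)/g(m))$, and define $W=(c(m)-g(m)A(Z))/r$. Since $A\ge1$, we have $W\le m$, and hence $M=m$. By Lemma 2.1(i), $W$ solves (2.1) with $\pi_t=\pi^*(W_t)$, which is continuous and therefore admissible. Up to ruin, $\Psi(W_t,m)=G(Z_t)/H(q(m))$ lies in $[0,1]$, and it equals $1$ at ruin. Apply Lemma 2.1(ii) and optional stopping. $\square$

### 4.2. When the Cap is Optimal

Let $\hat m=\inf\{k>m: c(k)\le rk\}\in(m,\infty]$.

**Theorem 4.2.** *Suppose that $m<c(m)/r$ and that*
$$c(k)-k\,c'(k)\le\lambda/y_0(k)\qquad\text{for all } k\in[m,\hat m). \tag{4.3}$$
*Then $\psi(w,m)=\Psi(w,m)$ for $0\le w\le m$, and the strategy (4.2) is optimal.*

*Proof.* By Lemma 4.1, it suffices to show that $\psi\ge\Psi$. The quotient rule gives $q'=r(c-kc')/g^2$, so
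$$\frac{d}{dk}\log H(q(k))=\frac{y_0(k)\,\big(c(k)-k\,c'(k)\big)}{g(k)}. \tag{4.4}$$
Put $\Lambda(k)=\int_m^k\lambda\,ds/g(s)$. By (4.3) and (4.4),
$$e^{-\Lambda(k)}H(q(k))\le H(q(m)),\qquad m\le k<\hat m. \tag{4.5}$$

Fix an admissible strategy and $b\in(m,\hat m)$, and stop all processes at $\tau=\tau_0\wedge\tau_b$. Define the normalized drawdown
$$X=1+\frac{r(M-W)}{g(M)}=\frac{c(M)-rW}{g(M)}\in[1,\,q(M)].$$
Since $M$ increases only when $W=M$, we have $(M-W)\,d(1/g(M))=0$. Therefore,
$$dX=\frac{r(dM-dW)}{g(M)}=rX\,dt-\frac{r\sigma\pi}{g(M)}\,d\tilde B+d\ell,\qquad \ell=\frac{\Lambda(M)}{\kappa}.$$

Start $Z$ at $A^{-1}(X_0)$, let $U$ be as in Lemma 2.1(iii), and put $V=e^{-\lambda t-\kappa\ell}\,U$. Then $V_0=H(X_0)$, and
$$dV=e^{-\kappa\ell}dN+\kappa e^{-\lambda t-\kappa\ell}\Big[e^Z\big(X-A(Z)\big)\,dL+\big(e^Z-U\big)\,d\ell\Big].$$
Both terms in brackets are non-negative. When $L$ increases, $A(Z)=1\le X$. When $\ell$ increases, $X=1$, and (2.5) gives $U\le H(1)=1\le e^Z$. Moreover, by (2.5) and (4.5),
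$$V_t\le e^{-\lambda t-\Lambda(M_t)}H(X_t)\le e^{-\lambda t}H(q(m)),\qquad t\le\tau .$$
Thus $V$ is a submartingale, and $H(X_0)\le\mathbf E[V_{t\wedge\tau}]$. Separate the cases in which $t\wedge\tau$ equals $\tau_0$, $t$, or $\tau_b$, and note that $H(X)=1$ in the last. We obtain
$$H(X_0)\le H(q(m))\big(\mathbf E[e^{-\lambda\tau_0}]+e^{-\lambda t}\big)+\mathbf E\big[e^{-\lambda\tau_b-\Lambda(b)}\big].$$

Let $t\to\infty$ and $b\uparrow\hat m$. The last term tends to $0$. Indeed, if $\hat m=\infty$, then $\tau_b\to\infty$ almost surely. If $\hat m<\infty$, then $g(k)\le c(\hat m)-rk=r(\hat m-k)$, so $\Lambda(b)\to\infty$. Hence $\mathbf E[e^{-\lambda\tau_0}]\ge H(X_0)/H(q(m))=\Psi(w,m)$. $\square$

**Remark 4.1.** The proof uses only (4.5), so the theorem holds under this weaker, integrated form of (4.3). For a strategy that keeps $M=m$, it uses (4.5) only at $k=m$, where it is trivial. Thus, even without (4.3), $\Psi$ is the minimum probability of ruin among such strategies. This is BY's Lemma 4.1.

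**Remark 4.2.** This remark only reconciles notation. BY compute their $\Psi$ as $\max_y(f(y)-wy)$, where
$$\lambda(f-yf')=\delta y^2f''+y\,(c(m)-rf')\quad\text{on }(y_m,y_0),$$
with $f'(y_m)=m$, $f''(y_m)=0$, $f(y_0)=1$, and $f'(y_0)=0$.

Put $y=y_me^z$. Differentiating the equation shows that $(c(m)-rf'(y))/g(m)$ solves (2.3) as a function of $z$. It has value $1$ and slope $0$ at $z=0$, so it equals $A(z)$. The equation then reads $\lambda(f-yf')=y_m\,g(m)\,G(z)$. At $w=f'(y)$, the Legendre transform equals $f-yf'$, so it is a constant multiple of $H((c(m)-rw)/g(m))$. At $w=0$, it has value $1$ and slope $-y_0$. Hence their $\Psi$ and $y_0$ agree with (4.1). Their strategy $-(\theta/\sigma)yf''(y)$ is (4.2), so we also recover their Corollary 4.3 under (4.3).

**Example 4.1.** If $c(k)/k$ is non-decreasing, then $c(k)-kc'(k)\le0$ and (4.3) holds. This covers proportional consumption and convex $c$ with $c(0)=0$. By Theorems 3.1 and 4.2, such an agent with $w<c(m)/r$ has an optimal strategy that never sets a new maximum.

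### 4.3. When Raising the Maximum is Better

The next lemma adapts the pathwise comparison of payout rates in Angoshtari, Bayraktar, and Young (2016b, Remark 4.3).

**Lemma 4.3.** *If $0\le w\le m<b<c(b)/r$, then $\psi(w,m)\le\Psi(w,b)$.*

*Proof.* Let $\bar W$ be the wealth process of Lemma 4.1 started from $(w,b)$, and let $\bar\tau_0$ be its time of ruin. Our agent holds the same amount in the risky asset until $\tau_b$, and then starts the strategy of Lemma 4.1 afresh from $(b,b)$. Before $\tau_b$,
$$d(W-\bar W)=\big(r(W-\bar W)+c(b)-c(M)\big)\,dt ,$$
so $W\ge\bar W$. This equation also shows that the strategy is adapted to $W$.

Put $\tau=\bar\tau_0\wedge\tau_b$. If $\bar\tau_0\le\tau_b$, then $e^{-\lambda\tau_0}\le e^{-\lambda\tau}=e^{-\lambda\tau}\Psi(\bar W_\tau,b)$. If $\tau_b<\bar\tau_0$, then the conditional expectation of $e^{-\lambda\tau_0}$ at time $\tau$ is $e^{-\lambda\tau}\Psi(b,b)$, which is at most $e^{-\lambda\tau}\Psi(\bar W_\tau,b)$. By Lemma 4.1,
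$$\mathbf E[e^{-\lambda\tau_0}]\le\mathbf E\big[e^{-\lambda\tau}\Psi(\bar W_\tau,b)\big]=\Psi(w,b). \qquad\square$$

**Theorem 4.4.** *If $m<c(m)/r$ and $c(m)-mc'(m)>\lambda/y_0(m)$, then $\psi(w,m)<\Psi(w,m)$ for $0<w\le m$.*

*Proof.* For $b\in[m,\hat m)$, we have $\Psi(m,b)=H(1+r(b-m)/g(b))/H(q(b))$. By (4.4), together with $H(1)=1$ and $H'(1)=\kappa$,
$$\frac{\partial}{\partial b}\log\Psi(m,b)\Big|_{b=m+}=\frac{\lambda-y_0(m)\big(c(m)-mc'(m)\big)}{g(m)}<0. \tag{4.6}$$
Lemma 4.3 now gives $\psi(m,m)\le\Psi(m,b)<\Psi(m,m)$ for $b$ slightly larger than $m$.

If $0<w<m$, follow (4.2) until wealth reaches $m$, and then switch to a strategy whose probability of ruin is below $\Psi(m,m)$. The switch precedes ruin with positive probability, because $Z$ is a Brownian motion with drift until it reaches $0$. Optional stopping in Lemma 4.1 gives the strict inequality. $\square$

Theorems 4.2 and 4.4 have the following immediate consequence.

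**Corollary 4.5.** *Let $m<c(m)/r$. Then $\psi(\cdot,k)=\Psi(\cdot,k)$ for every $k\in[m,\hat m)$ if and only if (4.3) holds.*

We end by showing that the inequality at $k=m$ alone does not suffice. A rate of consumption can be steep at $m$ and yet rise very little in total.

**Example 4.2.** Fix $m>0$ and $c_0>rm$, and first take $c\equiv c_0$. With $T=A^{-1}(q(m))>0$, formula (4.1) gives
$$\frac{\lambda}{y_0(m)}=g(m)\Big(A(T)-\frac{\delta}{r}A'(T)\Big)<g(m)A(T)=c_0 .$$
By (4.6), there is $b\in(m,c_0/r)$ with $\Psi(m,b)<\Psi(m,m)$. Keep this $b$, and for $0<\varepsilon<c_0$ replace $c$ by
$$c(k)=c_0+\varepsilon\tanh\frac{c_0(k-m)}{\varepsilon m}.$$
This function is positive, smooth, and strictly increasing. It satisfies $c(m)-mc'(m)=0<\lambda/y_0(m)$, so (1.1) holds strictly at $m$.

Now $\Psi(w,k)$ depends on the function $c$ only through the number $c(k)$, and it does so continuously. Here $c(m)=c_0$, and $c(b)\to c_0$ as $\varepsilon\to0$. For small $\varepsilon$, Lemma 4.3 therefore gives
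$$\psi(m,m)\le\Psi(m,b)<\Psi(m,m).$$
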